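# A conservation law approach to model reference adaptive identification of diffusion coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online methods estimate a parameter while the system is running. If the parameter enters the diffusive flux, the coercivity condition behind the nonlinear theory of model reference adaptive systems generally fails. We multiply the model residual by the measured state, which turns the update law into a scalar conservation law with damping. We assume a smooth scalar parameter with known bounds, a diffusivity that increases with it, a fully observed state with bounded derivatives, and no energy inflow through the boundary. The entropy solution then converges in $L^1$, uniformly in the initial guess and starting time, if and only if the parameter is uniformly identifiable. For nonnegative initial states and uniformly positive sources, convergence is exponential without any excitation hypothesis.

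## 1 Introduction

Conductivities and permeabilities often have to be estimated while a process is running. A model reference adaptive system (MRAS) does so by an evolution equation for the estimate, driven by the incoming data. We refer to [10] for the finite dimensional theory, to [4, 5] for PDEs that are linear in the parameter, and to [9] for a related approach to elliptic problems.

Kaltenbacher and Nguyen [13] treated nonlinear parameter dependence by adding the model residual to the update law. Their analysis requires a coercivity condition. To obtain it for a diffusion coefficient $q$, they insert a term $u\Delta q$ into the state equation, and $q$ still enters the flux linearly. Recent implementations [1, 12] treat unmodified diffusion equations numerically. They note that coercivity is then unavailable, and that the alternative, persistence of excitation, has only been considered for linear problems [12, Remark 2].

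We ask what the residual term does when the parameter enters the flux nonlinearly, and whether it can identify the parameter without coercivity. It is then a quasilinear first order operator in $q$, which suggests entropy solutions and the $L^1$ norm. After weighting the residual by the state, we obtain the following under Assumption 1.1.

- Uniform convergence, uniform identifiability and a scalar excitation condition in measure are equivalent (Proposition 2.2). It suffices that the source satisfies this condition (Proposition 3.1).
- Convergence is exponential for nonnegative initial states and uniformly positive, time dependent sources (Proposition 3.2).
- For stationary data with finitely many critical points, we determine exactly when convergence is exponential (Proposition 3.3). The adjoint-based law of [4, 12] has no uniform rate for stationary Darcy data in dimension $d\ge2$ (Proposition 3.4).

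We know of no earlier convergence result for an MRAS with a distributed parameter entering the flux nonlinearly. The closest analytical ideas come from offline identification. Richter [16] viewed the coefficient as the solution of a transport equation, and Alessandrini [2] proved an $L^1$ stability estimate with weight $|\nabla u|^2$. Proposition 2.1 is a dynamic counterpart of that estimate. The weight $a|\nabla u|^2+gu$ of Bonito et al. [6], see also [11], has an analogue in Section 3.2. In finite dimensions, monotone parameterizations and update laws that avoid differentiating the data are studied in [18].

The rest of this section introduces the model and the adaptive system. Section 2 treats convergence, noise and well-posedness, and Section 3 contains examples. Two classical results are recalled in the Appendix.

### 1.1 The underlying state system

Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain with outer normal $n$. We seek $q^*=q^*(x)$ in
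$$D_tu^*+f(q^*,u^*)=g,\qquad u^*(0)=u_0,\qquad f(q,u)=-\nabla\cdot\big(a(x,q,u,\nabla u)\nabla u\big),\tag{1}$$
from the observation $z=u^*$. The functions $a$ and $g$ are known, as is an interval $I=[\underline q,\overline q]$ containing the values of $q^*$. Lower order terms that do not involve $q^*$ can be absorbed into $g$.

#### Notation

- $\|\cdot\|_p$ is the norm of $L^p(\Omega)$, and $v_\pm=\max\{\pm v,0\}$. Unlabelled integrals are over $\Omega$.
- For a constant or a function $k$, we write $a[k]=a(x,k,z,\nabla z)$. The residual is $R[k]=D_tz+f(k,z)-g$.
- A measurable function $\Omega\to I$ is called *admissible*.
- Constants $C$ may depend on the quantities in Assumption 1.1, but not on time or on the initial guess.

### 1.2 The adaptive system

The parameter update in [13] is
$$D_tq+\sigma R[q]-f_q'(\tilde q,z)^*(u-z)=0,\tag{2}$$
where $\sigma=0$ if $f$ is linear in $q$ and $\sigma=1$ otherwise. We replace $\sigma$ by $\gamma z$, drop the adjoint term and add a penalty $\beta$ that acts only outside $I$. Starting at a time $s\ge0$ from an admissible $q_0$, the system is
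$$D_tq+\gamma z\,R[q]+\beta(q)=0,\qquad q(s)=q_0,\tag{3}$$
$$D_tu+f(q,z)-\Delta(u-z)=g,\qquad (u-z)|_{\partial\Omega}=0,\qquad u(s)=z(s).\tag{4}$$
No boundary condition is imposed on $q$. The penalty is a version of the switching leakage of adaptive control [10].

With
$$V=-\gamma z\nabla z,\qquad G[k]=\gamma a[k]|\nabla z|^2+\beta(k)+\gamma z(D_tz-g),$$
equation (3) is the balance law
$$N[q]:=D_tq+\nabla\cdot(a[q]V)+G[q]=0 .$$
Its solutions may develop shocks. An *entropy solution* is a function $q\in C([s,\infty);L^1(\Omega))$ with $q(s)=q_0$ that is bounded on bounded time intervals and satisfies
$$D_t(q-c)_\pm+\nabla\cdot\big((a[q]-a[c])_\pm V\big)\pm\mathbf 1_{\{\pm(q-c)>0\}}\big(\nabla\cdot(a[c]V)+G[q]\big)\le0\tag{5}$$
in $\mathcal D'((s,\infty)\times\Omega)$ for all $c\in\mathbb R$. For $a$ increasing in $q$, this is an equivalent form of Kruzhkov's inequalities [15].

**Assumption 1.1.**

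- **(A1)** $a\in C^\infty(\mathbb R^d\times\mathbb R\times\mathbb R\times\mathbb R^d)$, with $a>0$ and $\partial_qa>0$. The function $a$ and each of its derivatives are bounded uniformly in $q$ when the other arguments range over a compact set.
- **(A2)** $q^*\in C^\infty(\overline\Omega)$ has values in $[\underline q+c_0,\overline q-c_0]$ for some $c_0>0$. The state $z\in C^\infty([0,\infty)\times\overline\Omega)$ and its derivatives up to order four are bounded.
- **(A3)** $z\,\partial_nz\le0$ on $[0,\infty)\times\partial\Omega$.
- **(A4)** $\gamma>0$. The function $\beta$ is smooth and nondecreasing with bounded derivatives, vanishes on $I$, and satisfies $\beta(\pm\infty)=\pm\infty$.

In particular, $N[q^*]=0$.

### Discussion of assumptions

**Remark 1.2.** The conditions on the $q$-dependence in (A1) are only needed near $I$. One may replace $q$ by $\pi(q)$, where $\pi$ is the identity on $I$, has range close to $I$, has bounded derivatives, and satisfies $\pi'>0$. This covers $a=q$ with $\underline q>0$, the law $a=\exp(q(1+u^2))$, and the unknown exponent in $a=(2+|\nabla u|^2)^q$.

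**Remark 1.3.** Condition (A3) holds for homogeneous Dirichlet and Neumann conditions. It also holds for Robin conditions $a\partial_nz=-hz$ with $h\ge0$, where $h$ need not be known.

**Remark 1.4.** The coercivity condition of [13] reads
$$\langle f(q,z)-f(q^*,z),q-q^*\rangle\ge C_{\rm coe}\|q-q^*\|_2^2 .$$
Take $q=q^*+\tau\psi$ with $\psi\in C_c^\infty(\Omega)$, divide by $\tau^2$ and let $\tau\to0$. Integration by parts gives $\nabla\cdot(\partial_qa[q^*]\nabla z)\le-2C_{\rm coe}$ everywhere. By the divergence theorem, this is impossible for any data with $\partial_nz=0$.

## 2 Convergence analysis of the error system

Assumption 1.1 is in force from now on. Let $(q,u)$ solve (3)–(4); existence and uniqueness are shown in Section 2.3. The errors are $e=q-q^*$ and $r=u-z$. Our main tool compares $q$ with an arbitrary Lipschitz function.

**Proposition 2.1.** *Let $k$ and $\rho\ge0$ be locally Lipschitz on $[s,\infty)\times\overline\Omega$. Set*
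$$b=\int_0^1\partial_qa[k+\tau(q-k)]\,d\tau,\qquad \mathcal L\rho=V\cdot\nabla\rho-\gamma|\nabla z|^2\rho .$$
*Then, in the sense of distributions in time,*
$$\frac d{dt}\int\rho\,(q-k)_\pm\le\int(q-k)_\pm\,(D_t\rho+b\,\mathcal L\rho)\mp\int_{\{\pm(q-k)>0\}}\rho\,N[k].\tag{6}$$

*Proof.* We treat the upper sign; the other is symmetric. Let $\theta_h$ be a mollifier supported in $(0,h)$. Test (5) with $\varphi\,\theta_h(c-k)$, where $\varphi\ge0$ is Lipschitz with compact support, and integrate over $c$. The terms containing $\theta_h'$ are integrated by parts in $c$, using
$$\partial_c(q-c)_+=-\mathbf 1_{\{q>c\}},\qquad \partial_c(a[q]-a[c])_+=-\mathbf 1_{\{q>c\}}\partial_qa[c].$$
As $h\to0$, dominated convergence gives
$$D_t(q-k)_++\nabla\cdot\big(b(q-k)_+V\big)+\mathbf 1_{\{q>k\}}\big(N[k]+G[q]-G[k]\big)\le0 .$$
On $\{q>k\}$ we have $G[q]-G[k]\ge\gamma b|\nabla z|^2(q-k)$.

Now test with $\rho\min\{1,d_\Omega/h\}$, where $d_\Omega$ is the distance to $\partial\Omega$. The cutoff adds
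$$\frac1h\int_{\{d_\Omega<h\}}\rho\,b\,(q-k)_+\,V\cdot\nabla d_\Omega$$
to the right side of (6). On the boundary, $V\cdot\nabla d_\Omega=\gamma z\partial_nz\le0$, so $V\cdot\nabla d_\Omega\le Ch$ in this layer. The additional term is therefore bounded above by $O(h)$, and (6) follows. ∎

By (A1) and (A2), $R[c]$ is bounded uniformly in $c\in\mathbb R$. We can thus fix $K$ with $I\subset[-K,K]$ and $\pm N[\pm K]\ge0$. Then (6) with $\rho=1$ and $k=\pm K$ yields
$$|q|\le K,\qquad\text{and hence}\qquad 0<b_0\le b\le b_1\quad\text{wherever }|k|\le K,\tag{7}$$
with fixed constants $b_0,b_1$. In particular, convergence of $e$ in $L^1$ implies convergence in every $L^p$ with $p<\infty$.

### 2.1 Convergence of $(r,e)$

With $k=q^*$ and $\rho=1$, inequality (6) shows that $\|e\|_1$ is dissipated where $\nabla z\ne0$. Since the error is also transported, it might follow the critical points of $z$. To control this, define for $T,\mu>0$
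$$m_T(t,x)=\frac1T\int_t^{t+T}|\nabla z(\tau,x)|^2d\tau,\qquad \Theta(T,\mu)=\sup_{t\ge0}\big|\{x\in\Omega:m_T(t,x)<\mu\}\big|.$$
Borrowing a construction of strict Lyapunov functions for ODEs [8], we put
$$\rho=1-\kappa P,\qquad P(t,x)=\int_0^T\Big(1-\frac\tau T\Big)|\nabla z(t+\tau,x)|^2d\tau,\qquad \kappa=\frac{\kappa_0}{1+T^2}.$$
Then
$$D_tP=m_T-|\nabla z|^2,\qquad 0\le P\le CT,\qquad |\nabla P|\le CT\sqrt{m_T}.$$
For small $\kappa_0$ we have $\frac12\le\rho\le1$. The key point is that $|V|\le C|\nabla z|$: the error moves only where it is dissipated. By Young's inequality,
$$
\begin{aligned}
D_t\rho+b\mathcal L\rho&\le\kappa|\nabla z|^2-\kappa m_T+C\kappa T|\nabla z|\sqrt{m_T}-\tfrac12\gamma b_0|\nabla z|^2\\
&\le-\tfrac\kappa2m_T+\big(C\kappa_0-\tfrac12\gamma b_0\big)|\nabla z|^2\le-\tfrac\kappa2m_T,
\end{aligned}
$$
provided $\kappa_0$ is small, independently of $T$. Since $|e|\le2K$, the function $E=\int\rho|e|$ satisfies
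$$E'\le-\frac\kappa2\int m_T|e|\le-\frac{\kappa\mu}2\big(E-2K\Theta(T,\mu)\big).$$
Gronwall's inequality gives
$$\|e(t)\|_1\le2\exp\Big(-\frac{\kappa\mu}2(t-s)\Big)\|e(s)\|_1+4K\Theta(T,\mu).\tag{8}$$

The state error solves $D_tr-\Delta r=\nabla\cdot((a[q]-a[q^*])\nabla z)$. Testing with $r$ and using $\|e\|_2^2\le2K\|e\|_1$, we find
$$\|r(t)\|_2^2\le C\int_s^t\exp(-\lambda_1(t-\tau))\,\|e(\tau)\|_1\,d\tau,\tag{9}$$
where $\lambda_1$ is the first Dirichlet eigenvalue of $\Omega$. These estimates lead to the main result.

**Proposition 2.2.** *Under Assumption 1.1, estimates (8) and (9) hold for all $T,\mu>0$, and the following statements are equivalent.*

1. *(Uniform convergence.) For every $\varepsilon>0$ there is $T>0$ such that $\|e(t)\|_1\le\varepsilon$ for all $s\ge0$, all admissible $q_0$ and all $t\ge s+T$.*
2. *(Uniform identifiability.) For every $\varepsilon>0$ there are $T,\eta>0$ such that, for all $s\ge0$ and all admissible Lipschitz functions $k=k(x)$,*
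$$\int_s^{s+T}\|R[k]\|_1\,dt\le\eta\quad\Longrightarrow\quad\|k-q^*\|_1\le\varepsilon .$$
3. *(Excitation in measure.) $\inf_{T,\mu>0}\Theta(T,\mu)=0$.*

*Proof.* The implication 3 ⇒ 1 follows from (8).

*1 ⇒ 2.* Choose $T$ in statement 1 for $\varepsilon/2$, and start (3) at time $s$ from $q_0=k$. Since $N[k]=\gamma zR[k]$, inequality (6) with $\rho=1$ gives $\|q(s+T)-k\|_1\le C\eta$. Thus $\|k-q^*\|_1\le C\eta+\varepsilon/2$.

*2 ⇒ 3.* Suppose that $\Theta(T,\mu)>\theta>0$ for all $T,\mu$. Fix $T$ and $j\in\mathbb N$, and choose $s$ such that $m=m_T(s,\cdot)$ satisfies $|\{m<4^{-j}\}|>\theta$. Among the numbers $\nu=2^i4^{-j}$, $0\le i<j$, there is one for which $A=\{\nu\le m<2\nu\}$ has measure at most $|\Omega|/j$. Set
$$\psi=\min\{1,(2-m/\nu)_+\},\qquad k=q^*+c_0\psi .$$
Then $k$ is admissible and Lipschitz, and $\|k-q^*\|_1\ge c_0\theta$. From $R[k]=-\nabla\cdot((a[k]-a[q^*])\nabla z)$ we get
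$$|R[k]|\le C\big(|\nabla\psi||\nabla z|+\psi|\nabla z|+\psi|\Delta z|\big).$$
We integrate over $(s,s+T)\times\Omega$, using $\int_s^{s+T}|\nabla z|\,dt\le T\sqrt m$.

Since $|\nabla m|\le C\sqrt m$, we have $|\nabla\psi|\le C\nu^{-1/2}\mathbf 1_A$ almost everywhere. The first term therefore contributes at most $CT/j$. As $m<2^{-j}$ on $\{\psi>0\}$, the second contributes at most $CT2^{-j/2}$.

For the third term, let $h=2^{-j/4}$. By Chebyshev's inequality, the space-time set where $\psi>0$ and $|\nabla z|\ge h$ has measure at most $T|\Omega|2^{-j/2}$. For the remaining part, let $v$ be a component of $\nabla z$ and $v_h$ its truncation to $[-h,h]$. At each time,
$$\int_{\{|v|<h\}}|\nabla v|^2=\int\nabla v_h\cdot\nabla v=-\int v_h\Delta v+\int_{\partial\Omega}v_h\partial_nv\le Ch .$$
Hence $\int_{\{|\nabla z|<h\}}|\Delta z|\le C\sqrt h$. Altogether,
$$\int_s^{s+T}\|R[k]\|_1\,dt\le CT\big(j^{-1}+2^{-j/8}\big).$$
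Since $T$ and $j$ were arbitrary, statement 2 fails for $\varepsilon<c_0\theta$. ∎

**Remark 2.3.** Statement 2 does not refer to any estimator. If it fails, then parameters at a fixed distance from $q^*$ satisfy the differential equation with the same $z$ on arbitrarily long windows, after an arbitrarily small $L^1$ change of $g$. For time periodic $z$, statement 3 says that $\{x:\nabla z(t,x)=0\text{ for all }t\}$ is a null set.

### 2.2 Case of noisy data

Let $\tilde z$ be a smoothed version of noisy observations, and use it in (3) in place of $z$.

**Assumption 2.4.** The function $\tilde z\in C^\infty([0,\infty)\times\overline\Omega)$ satisfies (A3), and
$$\sup_t\|\tilde z(t)\|_{W^{2,\infty}(\Omega)}\le M,\qquad\sup_t\|\tilde z(t)-z(t)\|_{W^{2,1}(\Omega)}\le\delta .$$

Compared with [13], this requires second spatial derivatives, but no bound on $D_t\tilde z$. Indeed, $D_t\tilde z$ disappears from (3) in the variable $q+\gamma\tilde z^2/2$.

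**Proposition 2.5.** *Under Assumptions 1.1 and 2.4, with $\kappa_0$ and $C$ now also depending on $M$,*
$$\|e(t)\|_1\le2\exp\Big(-\frac{\kappa\mu}2(t-s)\Big)\|e(s)\|_1+C\Theta(T,\mu)+C\Big(1+\frac1{\kappa\mu}\Big)\delta .$$

*Proof.* Tildes denote quantities formed with $\tilde z$. The proof of Proposition 2.1 applies to them unchanged. For $k=\pm K-\gamma\tilde z^2/2$,
$$\tilde N[k]=\gamma\tilde z\,(f(k,\tilde z)-g)+\beta(k),$$
and the first term is bounded independently of $K$. As before, this gives a uniform bound for $q$.

Put $\zeta=\frac\gamma2(\tilde z^2-z^2)$ and $\hat q=q+\zeta$, and enlarge $K$ so that $|\hat q|\le K$. For Lipschitz $k$,
$$\tilde N[k-\zeta]-N[k]=\gamma\tilde z\big(f(k-\zeta,\tilde z)-g\big)-\gamma z\big(f(k,z)-g\big)+\beta(k-\zeta)-\beta(k).$$
This has $L^1$ norm at most $C\delta$, where $C$ also depends on bounds for $k$ and $\nabla k$. Moreover, $\|(\tilde{\mathcal L}-\mathcal L)\rho\|_1\le C\delta\|\rho\|_{W^{1,\infty}(\Omega)}$.

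Comparing $q$ with $k-\zeta$, we conclude that $\hat q$ satisfies (6) with the exact $\mathcal L$ and $N$, with a coefficient $b$ bounded as in (7), and with the additional term
$$C\delta\,\|\rho(t)\|_{W^{1,\infty}(\Omega)}\tag{10}$$
on the right. The weight of Section 2.1 is bounded in $W^{1,\infty}(\Omega)$ uniformly in $t$ and $T$. We repeat the derivation of (8) and use $\|\zeta\|_1\le C\delta$. ∎

### 2.3 Unique solvability of the adaptive system

**Proposition 2.6.** *For every admissible $q_0$, problem (3) has exactly one entropy solution, and $q(t)$ depends only on the data on $[s,t]\times\Omega$. The same holds with $\tilde z$ in place of $z$. Problem (4) has a unique weak solution.*

*Proof.* On a bounded time interval, extend $z$ and $g$ smoothly to $\mathbb R^d$ with compact support. Auxiliary result A.1 gives an entropy solution, which we restrict to $\Omega$.

For two solutions $q_1,q_2$ in $\Omega$, inequality (13) and the monotonicity of $a$ and $G$ give
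$$D_t|q_1-q_2|+\nabla\cdot\big(|a[q_1]-a[q_2]|V\big)\le0 .$$
The boundary cutoff from Proposition 2.1 shows that $\|q_1-q_2\|_1$ is nonincreasing. This proves uniqueness on every time interval, and hence independence of the extension, causality and global existence. Finally, (4) is a linear heat equation for $r$ with right side in $L^\infty(s,\infty;H^{-1}(\Omega))$. ∎

## 3 Examples

We will use the following consequence of (A2). Every sequence of time translates of $z$ has a subsequence that converges in $C^3$, on a given compact time interval, to some $\bar z$. The translates of $g$ then converge in $C^1$ to $\bar g=D_t\bar z+f(q^*,\bar z)$.

### 3.1 Sources without flat regions

Let $\Theta_g$ be defined like $\Theta$, with $\nabla g$ in place of $\nabla z$.

**Proposition 3.1.** *If Assumption 1.1 holds and $\inf_{T,\mu}\Theta_g(T,\mu)=0$, then all three statements of Proposition 2.2 hold.*

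*Proof.* Otherwise $\Theta>\theta>0$ for all arguments. Choose $T,\mu$ with $\Theta_g(T,\mu)<\theta$, and times $t_j$ such that $S_j=\{m_T(t_j,\cdot)<1/j\}$ has measure greater than $\theta$. Pass to a subsequence with $z(t_j+\cdot)\to\bar z$ on $[0,T]$. Then $S=\limsup S_j$ has measure at least $\theta$, and $\nabla\bar z=0$ on $[0,T]\times S$.

The gradient of a $C^1$ function vanishes at the density points of its zero set. After removing a null set from $S$, we therefore have $\nabla^2\bar z=0$ and $\nabla^3\bar z=0$ on $[0,T]\times S$. Also $D_t\nabla\bar z=0$ there. Each term of $\nabla\bar g$ contains one of these vanishing factors, so $\nabla\bar g=0$ on $[0,T]\times S$. Uniform convergence of the translates of $\nabla g$ now gives $\Theta_g(T,\mu)\ge\theta$, a contradiction. ∎

This applies, for example, to every time periodic source, of any sign, that is real analytic and nonconstant in $x$ at some instant.

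### 3.2 Positive sources

Here the state may have critical points that never move, so (8) need not give an exponential rate.

**Proposition 3.2.** *Let Assumption 1.1 hold, with $u_0\ge0$ and $g\ge g_0>0$. There are $\varepsilon_0,\omega,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $t\ge s\ge0$ and all admissible $q_0$,*
$$\int|e(t)|^{1+\varepsilon}\le C\exp(-\omega\varepsilon(t-s))\int|e(s)|^{1+\varepsilon}.$$
*For noisy data satisfying Assumption 2.4 with small $\delta$, one has $\limsup_{t\to\infty}\|e(t)\|_1\le C\delta\log(1/\delta)$.*

*Proof.* **Step 1: The state.** Testing (1) with $z_-$ and using (A3) gives $z\ge0$. We claim that
$$\inf_{t\ge1,\;x\in\overline\Omega}\big(z+|\nabla z|^2\big)>0.\tag{11}$$
Otherwise there is a limit $\bar z\ge0$ on $[-1,1]\times\overline\Omega$ with $\bar z=0$ and $\nabla\bar z=0$ at some point $(0,x_0)$. There $D_t\bar z=0$. The Hessian is nonnegative on a half-space of directions, and hence on all directions. This gives $\bar g(0,x_0)\le0$, a contradiction.

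**Step 2: Comparison functions.** We construct a family that absorbs the term $zD_tz$, which has no sign. Let
$$w(x,y,v,p)=\frac{a(x,q^*(x)+y,v,p)}{a(x,q^*(x),v,p)}-1 .$$
For $0\le v\le\sup z$, define $y(x,v,c)$ by the ODE
$$\partial_vy=\gamma v\,w(x,y,v,0),\qquad y(x,0,c)=c .$$
Since $|w|\le C|y|$, there is $\Lambda\ge1$ with $\Lambda^{-1}\le y/c\le\Lambda$ for all $c\neq0$. The function
$$\mathcal W(x,v,p,c)=w(x,y(x,v,c),v,p)/c$$
extends smoothly to $c=0$ and is positive. Put $c_1=2K\Lambda$, and for $0<|c|\le c_1$ set
$$k_c=q^*+y(x,z,c),\qquad W=\mathcal W(x,z,\nabla z,c),\qquad W^0=\mathcal W(x,z,0,c).$$
By compactness, $W\ge1/C$, $|\nabla W|\le C$ and $|W-W^0|\le C|\nabla z|$.

The flux $J=a[q^*]\nabla z$ satisfies $\nabla\cdot J=D_tz-g$. Furthermore,
$$D_tk_c=c\gamma zW^0D_tz,\qquad R[k_c]=-c\,\nabla\cdot(WJ),\qquad \beta(k_c)/c\ge0 .$$
Thus, for some $\alpha>0$,
$$\frac{N[k_c]}c\ge\gamma z\big(gW+(W^0-W)D_tz-J\cdot\nabla W\big)\ge z(2\alpha-C|\nabla z|)\ge\alpha z-C|\nabla z|^2 .$$
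By (11), there is $\alpha_1>0$ such that
$$N[k_c]/c\ge\alpha_1\mathbf 1_{\{t\ge1\}}-C|\nabla z|^2.\tag{12}$$

**Step 3: Superposition.** We use the $k_c$ in place of Kruzhkov's constants, in the spirit of the adapted entropies of [3]. For $0<\varepsilon\le1$, let
$$H=\int_0^{c_1}(q-k_c)_+\,\varepsilon c^{\varepsilon-1}dc,\qquad H_1=\int_0^{c_1}\mathbf 1_{\{q>k_c\}}\,c^\varepsilon dc .$$
Because $c/\Lambda\le k_c-q^*\le\Lambda c$ and $|e|\le2K$, both quantities are comparable to $e_+^{1+\varepsilon}$, uniformly in $\varepsilon$. On $\{q>k_c\}$ we have $|k_c|\le K$, so $b\ge b_0$ there.

Apply (6) with $\rho=1$ and $k=k_c$, insert (12), and integrate against $\varepsilon c^{\varepsilon-1}dc$. This gives
$$\frac d{dt}\int H\le-\int(\gamma b_0H-C\varepsilon H_1)|\nabla z|^2-\varepsilon\alpha_1\mathbf 1_{\{t\ge1\}}\int H_1 .$$
For small $\varepsilon$ the bracket is nonnegative, so the right side is at most $-\omega\varepsilon\mathbf 1_{\{t\ge1\}}\int H$. This proves the estimate for $e_+$. For $e_-$, use $(q-k_{-c})_-$ and the lower sign in (6).

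**Step 4: Noise.** Repeat the argument for $\hat q$, with the additional term (10). We obtain
$$\limsup_{t\to\infty}\int|\hat q-q^*|^{1+\varepsilon}\le C\delta/\varepsilon .$$
Hölder's inequality and the choice $\varepsilon=1/\log(1/\delta)$ finish the proof. ∎

### 3.3 States that approach an equilibrium

We now allow sources and sinks. The error can then be compressed near minima or pass slowly by saddles. We take $s=0$.

**Proposition 3.3.** *Let Assumption 1.1 hold and let $z_\infty\in C^\infty(\overline\Omega)$.*

1. *Suppose that $\|z(t)-z_\infty\|_{C^1(\overline\Omega)}\le C\exp(-\lambda t)$ with $\lambda>0$. Suppose also that $z_\infty$ has finitely many critical points in $\overline\Omega$, and that the matrix $z_\infty\nabla^2z_\infty$ is nonzero at each of them. Then there is $\omega>0$ such that $\|e(t)\|_1\le C\exp(-\omega t)$ for all admissible $q_0$.*
2. *If $z\equiv z_\infty$ and this matrix vanishes at some critical point, then $q_0\equiv\overline q$ gives $\|e(t)\|_1\ge t^{-d}/C$ for large $t$.*

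*Proof.* **1.** Let $V_\infty$ and $\mathcal L_\infty$ be formed with a smooth extension of $z_\infty$. At a critical point $x_j$, the matrix $DV_\infty=-\gamma z_\infty\nabla^2z_\infty$ is symmetric and nonzero. Choose $\sigma_j=\pm1$ so that $\sigma_jDV_\infty(x_j)$ has a positive eigenvalue.

Auxiliary result A.2 provides disjoint balls $B_j$ around the $x_j$, functions $h_j\ge0$ on them, and $\alpha>0$ with
$$\sigma_jV_\infty\cdot\nabla h_j\ge2\alpha h_j,\qquad|\nabla h_j|\le C\sqrt{h_j},\qquad|\{h_j<\varepsilon\}|\le C\sqrt\varepsilon .$$
We may assume $z_\infty\ne0$ on $B_j$. Take $\chi_j\in C_c^\infty(B_j;[0,1])$ equal to one near $x_j$. For $\ell=\log(1/\varepsilon)\ge1$, define
$$\Psi=A\ell z_\infty^2-\sum_j\sigma_j\chi_j\log(\varepsilon+h_j).$$
Logarithmic escape functions of this kind are used in scattering theory [17].

We have $V_\infty\cdot\nabla z_\infty^2=-2|V_\infty|^2/\gamma$, and $|V_\infty|$ is bounded below on $\overline\Omega\cap\operatorname{supp}\nabla\chi_j$. For large $A$, independent of $\varepsilon$, the first term of $\Psi$ therefore absorbs the derivatives of the cutoffs. Thus
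$$V_\infty\cdot\nabla\Psi\le-\alpha\sum_j\chi_j\mathbf 1_{\{h_j\ge\varepsilon\}},\qquad|\Psi|\le C_1\ell,\qquad|\nabla\Psi|\le C\varepsilon^{-1/2}.$$
Let $\rho=\exp(\Psi/(8C_1))$, so that $\varepsilon^{1/8}\le\rho\le\varepsilon^{-1/8}$, and let $S=\bigcup_j\{h_j<\varepsilon\}$. Since $|\nabla z_\infty|$ is bounded below away from the $x_j$, there is $\omega_1>0$, independent of $\varepsilon$, with
$$\mathcal L_\infty\rho\le-2\omega_1\rho\,\mathbf 1_{\Omega\setminus S}.$$

Given a large $t$, take $\varepsilon=\exp(-\lambda't)$ with $\lambda'=\min\{\lambda/2,b_0\omega_1\}$. On the time interval $[t/2,t]$,
$$|(\mathcal L-\mathcal L_\infty)\rho|\le C\exp(-\lambda t/2)\,\varepsilon^{-1/2}\rho\le\omega_1\rho .$$
By (6), (7) and $|S|\le C\sqrt\varepsilon$, the function $E=\int\rho|e|$ satisfies
$$E'\le-b_0\omega_1E+C\varepsilon^{3/8}$$
on this interval. Since $E(t/2)\le C\varepsilon^{-1/8}$ and $\exp(-b_0\omega_1t/2)\le\sqrt\varepsilon$, we get $E(t)\le C\varepsilon^{3/8}$. Hence $\|e(t)\|_1\le C\varepsilon^{1/4}=C\exp(-\lambda't/4)$.

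**2.** Near such a critical point $x_0$,
$$|z\nabla z|\le C|x-x_0|^2,\qquad |z\Delta z|\le C|x-x_0| .$$
The admissible function $k=q^*+c_0(1-|x-x_0|/h)_+$ therefore satisfies $\|N[k]\|_1\le Ch^{d+1}$ for small $h$. As $q_0\ge k$, inequality (6) gives $\int(q(t)-k)_-\le Cth^{d+1}$. Consequently,
$$\|e(t)\|_1\ge\int(k-q^*)-Cth^{d+1}\ge h^d/C-Cth^{d+1}.$$
Take $h$ to be a small multiple of $1/t$. ∎

### 3.4 Comparison with the adjoint-based law

Consider the Darcy problem $a=q$ with $\underline q>0$ and homogeneous Dirichlet data. Let $U=H_0^1(\Omega)$ and $Bv=-\nabla\cdot(v\nabla z)$. Law (2) has $\sigma=0$ here, and its error system [4, 12, 13] is
$$D_te=B^*r,\qquad D_tr+\mathcal Cr+Be=0,\qquad (e,r)(0)=(e_0,0).$$
The gain $\mathcal C:U\to U^*$ is bounded and linear, with $\langle\mathcal Cv,v\rangle\ge M_0\|v\|_U^2$ for some $M_0>0$.

**Proposition 3.4.** *Let $d\ge2$, and let $z$ be stationary and nonconstant. There is $\theta>0$ such that, for every $\mathcal C$ and every $t$, some smooth admissible $q_0$ gives $\|e(t)\|_1\ge\theta$ in this system.*

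*Proof.* Testing the two equations with $e-e_0$ and $r$ yields
$$\tfrac12\tfrac d{dt}\big(\|e-e_0\|_2^2+\|r\|_2^2\big)\le\|Be_0\|_{U^*}\|r\|_U-M_0\|r\|_U^2\le\frac{\|Be_0\|_{U^*}^2}{4M_0}.$$
On a small ball where $\nabla z\ne0$, the flow box theorem gives a smooth $\xi$ with $\nabla\xi\ne0$ and $\nabla\xi\cdot\nabla z=0$. Take a nonzero test function $0\le\psi\le c_0$ on this ball, and put $e_0=\psi\sin(j\xi)$.

As $j\to\infty$, the function $Be_0=-\nabla\cdot(\psi\nabla z)\sin(j\xi)$ tends to zero weakly in $L^2$, and hence strongly in $U^*$. Thus $\|e(t)-e_0\|_2\to0$, while $\|e_0\|_1\to\frac2\pi\int\psi$. ∎

For a positive source and the same data, Proposition 3.2 gives one exponential rate for all admissible initial guesses.

## 4 Conclusions and outlook

When the parameter enters the flux, the residual term of an MRAS generates a scalar conservation law. Weighting it by the state produces $L^1$ dissipation. Under Assumption 1.1, the resulting law converges uniformly exactly when the data determine the parameter uniformly, with no modification of the state equation.

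The analysis requires a smooth scalar parameter and two spatial derivatives of the smoothed data. It does not cover discontinuous $q^*$, which would lead to a discontinuous flux, or energy inflow through the boundary, which would require boundary values for $q$. Monotone difference schemes [7] are natural candidates for an implementation.

## Appendix

**Auxiliary result A.1** (Kruzhkov [15]). *Let $F$ and $G$ be smooth on $[s,T]\times\mathbb R^d\times\mathbb R$, with all derivatives of positive order bounded and with $G(\cdot,\cdot,0)$ bounded. For every initial value in $L^\infty(\mathbb R^d)$, the equation*
$$D_tq+\nabla\cdot F(t,x,q)+G(t,x,q)=0$$
*has a bounded entropy solution in $C([s,T];L^1_{\rm loc}(\mathbb R^d))$. If two bounded functions $q_1,q_2$ satisfy the entropy inequalities on an open set, then on that set, with $\varsigma=\operatorname{sgn}(q_1-q_2)$,*
$$D_t|q_1-q_2|+\nabla\cdot\big(\varsigma\,(F(q_1)-F(q_2))\big)+\varsigma\,(G(q_1)-G(q_2))\le0.\tag{13}$$

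**Auxiliary result A.2.** *Let $X$ be a smooth vector field with $X(0)=0$, and let $DX(0)$ be symmetric with a positive eigenvalue. On a small ball around $0$ there is a $C^2$ function $h\ge0$ such that, for some $\alpha>0$ and all $0<\varepsilon<1$,*
$$X\cdot\nabla h\ge2\alpha h,\qquad|\nabla h|\le C\sqrt h,\qquad|\{h<\varepsilon\}|\le C\sqrt\varepsilon .$$

*Proof.* Write $x=(x',x_+)$, where $x_+$ belongs to the positive spectral subspace of $DX(0)$. By the center-stable manifold theorem [14], $X$ is tangent near $0$ to a $C^2$ graph $x_+=\phi(x')$ with $\phi(0)=0$ and $D\phi(0)=0$.

Let $Y=x_+-\phi(x')$. The $C^1$ function $(X\cdot\nabla)Y$ vanishes where $Y=0$, so it equals $A(x)Y$ with a continuous matrix $A$. Here $A(0)$ is the restriction of $DX(0)$ to its positive subspace. Hence $h=|Y|^2$ has the first two properties on a small ball. The third follows from Fubini's theorem. ∎
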